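# The Number of Reviews Needed by the Leader in a Linear-Quadratic Stackelberg Differential Game with Nondegenerate Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the linear-quadratic (LQ) leader-follower game of Shi and Wang, in which the follower observes the noise continuously and the leader never does. We allow the leader to review the plan at $N$ dates fixed in advance, and ask how large $N$ must be for the equilibrium cost to stay bounded as the horizon $T$ grows. The game is homogeneous, with constant coefficients and positive definite weights. We assume that the noise is nondegenerate, that an associated deterministic system has no zero on the imaginary axis, and that two fully informed players could stabilize the state. Suppose that the follower alone cannot prevent exponential growth, and that the initial state cannot be stabilized with zero volatility. Then the required number of reviews has exactly one of the orders

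$$\log T,\qquad \frac{T}{\log T},\qquad \frac{T}{\log\log T},\qquad \frac{T}{\log\log\log T},\qquad\dots,\qquad T .$$

The order is determined by a chain of subspaces computed from the coefficients, and every order occurs. If the follower's best growth rate is zero, the same classification holds with $\log T$ in place of $T$. For a scalar pension fund with an unhedgeable risk, riskless leader contributions and growth rate $\lambda>0$, the cost is of order $\exp(\lambda T/2^{N+1})$, uniformly in $N$ and $T$.

## 1 Introduction

### 1.1 Basic Notations

Let $W=(W^1,\dots,W^d)$ be a standard Brownian motion with augmented filtration $\{\mathcal F_t\}$. The space of square-integrable progressively measurable processes is $L^2_{\mathcal F}(0,T;\mathbb R^k)$. For $y=(y^1,\dots,y^d)\in(\mathbb R^n)^d$ we write $y\,dW=\sum_jy^jdW^j$. Projections of $\mathbb R^n$ act on $y$ componentwise.

The $j$-fold iterates of $\log$ and $\exp$ are $\log^{[j]}$ and $\exp^{[j]}$, both being the identity for $j=0$. For large $L$ put

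$$g_0(L)=\log L,\qquad g_r(L)=\frac{L}{\log^{[r]}L}\quad(1\le r<\infty),\qquad g_\infty(L)=L .$$

The letters $c,K$ denote positive constants that may change from line to line. They never depend on the horizon, the review dates or the controls.

### 1.2 Motivation

**Example 1.1** (Pension fund insurance problem). An employer (the leader) and an investor (the follower) contribute at rates $u_l$ and $u_f$ to a fund

$$dF=(\mu F+u_f+u_l)\,dt+(\overline\sigma F+u_f)\,dW^1+\nu F\,dW^2+\alpha u_l\,dW^3,\qquad F(0)=f_0. \tag{1.1}$$

Player $i\in\{f,l\}$ minimizes

$$\mathbb E\Big[\int_0^Te^{-\beta t}(F^2+u_i^2)\,dt+e^{-\beta T}F(T)^2\Big].$$

For $\nu=\alpha=0$ and deterministic $u_l$, this is the example of Shi and Wang [8, Section 3]. There the choice $u_f=-\overline\sigma F$ removes all the noise, so a deterministic employer keeps the cost bounded on every horizon.

The coefficient $\nu$ is a risk that cannot be hedged, and $\alpha$ is an error in executing the employer's contributions. If the investor cannot stabilize the fund alone, either one makes the deterministic employer's cost unbounded in $T$. The employer must then value the fund from time to time and adjust the schedule. *How many valuations are needed?* Section 3 gives the answer for this example.

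### 1.3 Problem Formulation

With $u=(u_f,u_l)$, $B=(B_f,B_l)$ and $D=(D_f,D_l)$, the state $x\in\mathbb R^n$ satisfies

$$dx=(Ax+Bu)\,dt+y\,dW,\qquad y:=Cx+Du\in(\mathbb R^n)^d,\qquad x(0)=x_0. \tag{1.2}$$

We call $y$ the *volatility*. For $i\in\{f,l\}$ the cost functional is

$$J_i=\mathbb E\bigg[\int_0^T\Big\langle\begin{pmatrix}Q_i&S_i^\top\\S_i&R_i\end{pmatrix}\begin{pmatrix}x\\u_i\end{pmatrix},\begin{pmatrix}x\\u_i\end{pmatrix}\Big\rangle dt+\langle G_ix(T),x(T)\rangle\bigg]. \tag{1.3}$$

**(A1)** All coefficients are constant. The block matrices in (1.3) and $G_f,G_l$ are positive definite.

**(A2)** For each $(\xi,v)\ne0$, the vectors $\xi,\ C^1\xi+D_f^1v,\ \dots,\ C^d\xi+D_f^dv$ span $\mathbb R^n$.

Condition (A2) says that the follower cannot confine a fluctuation to a proper subspace. It is a controlled form of Khasminskii's nondegeneracy condition [5]. For $n=1$ it only asks that $D_f$ be injective, as it is in (1.1). For $n\ge2$ it is a real restriction on the noise.

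The follower chooses $u_f\in L^2_{\mathcal F}(0,T;\mathbb R^{k_f})$. Fix deterministic *review dates* $0<t_1<\dots<t_N<T$, and put $t_0=0$, $t_{N+1}=T$. A control $u_l\in L^2_{\mathcal F}(0,T;\mathbb R^{k_l})$ is *admissible* if $u_l(t)$ is $\mathcal F_{t_k}$-measurable for $t\in[t_k,t_{k+1})$. We call these intervals *blind intervals*.

The leader commits to an admissible $u_l$, and the follower responds optimally. By (A1), the response is unique and is a continuous affine function of $u_l$, and the leader's resulting cost is uniformly convex. So there is a unique open-loop Stackelberg equilibrium, with costs $J_f^*$ and $J_l^*$. Define

$$V_N(T,x_0)=\inf\{J_l^*:\ \text{at most $N$ review dates}\}.$$

The case $N=0$ is the game of [8].

**Problem (P).** Find the smallest order of growth of $N=N(T)$ for which $V_N(T,x_0)$ remains bounded as $T\to\infty$.

### 1.4 Brief Historical Retrospect and Contributions of This Paper

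Yong [13] treated the LQ game with two adapted players, and Shi and Wang [8] the game with a deterministic leader, both on a fixed horizon. Mixed deterministic and random controls are due to Hu and Tang [3], whose splitting of the state into mean and fluctuation we use. Their infinite-horizon theorem assumes that the random controller alone can stabilize the system. Problem (P) is nontrivial only when this assumption fails. For fully adapted controls, Sun, Yuan and Zuo [9] recently identified the initial states that can be stabilized.

Stabilization from sufficiently frequent periodic observations goes back to Mao [6]. Cheng and Chen [1] give an exact Riccati criterion for a prescribed period when the noise is linear in the control. Such schemes use a number of observations proportional to $T$. Leader-follower games with other asymmetric information structures are studied in [7].

Our algebraic tools come from geometric control theory [2, 10, 11]. Willems and Willems [12] used such tools to stabilize systems with multiplicative noise by continuous feedback. We know of no earlier determination of the order of the total number of observations, even for a single controller.

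The contributions are as follows.

- We solve Problem (P) under (A1), (A2), a condition (A3) excluding imaginary zeros, and joint stabilizability (A4). Either no review is needed, or the order is $g_r(T)$, or in a critical case $g_r(\log T)$. The index $r\in\{0,\dots,n-1,\infty\}$ is found by linear algebra (Theorem 2.6).
- The lower bounds hold for every placement of the dates, and for every initial state that cannot be stabilized with zero volatility.
- A chain of $n\ge2$ funds needs order $T/\log^{[n-1]}T$ reviews. So iterated logarithms of every depth arise from linear equations with constant coefficients.
- In Example 1.1 with $\nu\ne0=\alpha$ and a positive growth rate, each review exactly halves the growth exponent of the cost (Theorem 3.1).

Subsection 2.1 treats the follower and Subsection 2.2 the leader. Section 3 contains the applications, and Section 4 concludes.

## 2 Main Result

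### 2.1 Problem of the Follower

We first measure what the follower can achieve alone. For a symmetric matrix $Z$ let

$$\mathcal L_Z(\xi,v)=2\langle Z\xi,A\xi+B_fv\rangle+\sum_j\langle Z(C^j\xi+D_f^jv),C^j\xi+D_f^jv\rangle .$$

**Theorem 2.1.** *Let (A1), (A2) hold. There is $\kappa>0$ such that, for all $Z\ge0$,*

$$\mathcal L_Z(\xi,v)\ge c\,(\operatorname{tr}Z)(|\xi|^2+|v|^2)-\kappa\langle Z\xi,\xi\rangle. \tag{2.1}$$

*Moreover, there are $\lambda\in\mathbb R$, $P>0$ and a matrix $\Theta_f$ such that*

$$\min_v\mathcal L_P(\xi,v)=\mathcal L_P(\xi,\Theta_f\xi)=\lambda\langle P\xi,\xi\rangle. \tag{2.2}$$

*Proof.* By (A2), homogeneity and compactness,

$$\langle p,\xi\rangle^2+\sum_j\langle p,C^j\xi+D_f^jv\rangle^2\ge 2c|p|^2(|\xi|^2+|v|^2).$$

Young's inequality gives (2.1) for $Z=pp^\top$. The general case follows by summation.

On the compact convex set $\{Z\ge0,\ \operatorname{tr}Z=1\}$, the form $\mathcal L_Z(0,\cdot)$ is uniformly positive definite. Hence $\min_v\mathcal L_Z(\xi,v)=\langle\mathcal R(Z)\xi,\xi\rangle$ with $\mathcal R$ continuous, and the minimizer is linear in $\xi$. By (2.1), $\mathcal R(Z)+\kappa Z\ge cI$. Brouwer's theorem gives a fixed point $P$ of

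$$Z\mapsto\frac{\mathcal R(Z)+\kappa Z}{\operatorname{tr}(\mathcal R(Z)+\kappa Z)} .$$

This $P$ is positive definite and satisfies (2.2). ∎

**Remark 2.1.** If $u_l=0$, Itô's formula gives $\min_{u_f}\mathbb E\langle Px(t),x(t)\rangle=e^{\lambda t}\langle Px_0,x_0\rangle$. So $\lambda$ is unique, and the follower can stabilize the system alone exactly when $\lambda<0$. We call $\lambda$ the *follower's growth rate*. A discrete-time version of the eigenvalue problem (2.2) is studied by Jia, Ni and Wang [4].

Next we compare the equilibrium with the cooperative cost

$$\mathcal J=\mathbb E\Big[\int_0^T(|x|^2+|u|^2)\,dt+|x(T)|^2\Big].$$

**Theorem 2.2.** *Let (A1), (A2) hold. Every control pair satisfies $\sup_t\mathbb E|x(t)|^2\le K\mathcal J$. For any review dates, with infima taken over admissible pairs,*

$$c\inf\mathcal J\le J_l^*\le K\inf\mathcal J,\qquad J_f^*\le KJ_l^*. \tag{2.3}$$

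*Proof.* By (A2), $D_f$ is injective. Hence

$$\frac d{dt}\mathbb E|x|^2=\mathbb E\big[2\langle x,Ax+Bu\rangle+|y|^2\big]\ge c\,\mathbb E|u_f|^2-K\,\mathbb E(|x|^2+|u_l|^2).$$

Integration over $[t,T]$ shows that every pair satisfies $\sup_t\mathbb E|x(t)|^2+\mathcal J\le KJ_l$. Since also $J_f,J_l\le K\mathcal J$, only the upper bound on $J_l^*$ remains.

Let $(u_f,u_l)$ be admissible, and let $u_f^*$ be the response to $u_l$. By (A1) and the optimality of $u_f^*$,

$$J_l^*\le J_l(u_f^*,u_l)\le K\big(J_f(u_f^*,u_l)+\|u_l\|^2\big)\le K\big(J_f(u_f,u_l)+\|u_l\|^2\big)\le K\mathcal J(u_f,u_l).\qquad∎$$

The same Itô identity gives $\mathbb E|x(T)|^2\le|x_0|^2+K\mathbb E\int_0^T(|x|^2+|u|^2)dt$. So the terminal cost can be ignored in upper bounds.

Now consider a blind interval of length $h$, and count time from its left end $t_k$. Bars denote conditional expectations given $\mathcal F_{t_k}$. Pathwise, $\dot{\bar x}=A\bar x+B\bar u$ and $\bar y=C\bar x+D\bar u$. Put $w(s)=\min(s,1)e^{\lambda s}$.

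**Theorem 2.3.** *Let (A1), (A2) hold and $\lambda\ge0$. On a blind interval, whatever the follower does,*

$$\mathbb E|x(t)-\bar x(t)|^2\ge c\,\mathbb E\int_0^te^{\lambda(t-s)}|\bar y(s)|^2ds. \tag{2.4}$$

*For every orthogonal projection $\pi\ne0$,*

$$\mathbb E|\pi x(h)|^2\ge c\,\mathbb E\Big[|\pi\bar x(h)|^2+\int_0^h|\pi\bar y|^2dt+\int_0^hw(h-t)|\bar y|^2dt\Big]. \tag{2.5}$$

*Proof.* Let $\xi=x-\bar x$ and $v=u_f-\bar u_f$. Since $u_l=\bar u_l$,

$$d\xi=(A\xi+B_fv)\,dt+(C\xi+D_fv+\bar y)\,dW,\qquad\xi(0)=0.$$

Both $\xi$ and $v$ have conditional mean zero, so

$$\frac d{dt}\mathbb E\langle Z\xi,\xi\rangle=\mathbb E\mathcal L_Z(\xi,v)+\sum_j\mathbb E\langle Z\bar y^j,\bar y^j\rangle.$$

Taking $Z=P$ and using (2.2) proves (2.4). Taking $Z=\pi$ and using (2.1) and (2.4) gives

$$\mathbb E|\pi\xi(h)|^2\ge\mathbb E\int_0^h\Big[e^{-\kappa(h-t)}|\pi\bar y|^2+c\,\frac{e^{\lambda(h-t)}-e^{-\kappa(h-t)}}{\lambda+\kappa}|\bar y|^2\Big]dt.$$

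The fraction is at least $c\,w(h-t)$. The first term controls $|\pi\bar y|^2$ when $h-t\le1$, and the second does so when $h-t\ge1$. Adding $\mathbb E|\pi\bar x(h)|^2$ proves (2.5). ∎

**Remark 2.2.** Noise created a short time $s$ before a review reaches the other directions with weight $s$. The iterated logarithms below come from the logarithmic divergence of $\int_0^1ds/s$.

### 2.2 Problem of the Leader

A *trajectory* is a deterministic solution $(x,u)$ of $\dot x=Ax+Bu$, with output $y=Cx+Du$. It is *silent* if $y\equiv0$, in which case it also solves (1.2). The *hedgeable subspace* $\mathcal H$ consists of the initial states of silent trajectories with $x,u\in L^2(0,\infty)$. In the language of [10], it is the stabilizable weakly unobservable subspace.

There is a matrix $\Theta$ such that

$$(A+B\Theta)\mathcal H\subset\mathcal H,\qquad(C+D\Theta)\mathcal H=0,\qquad A_{\mathcal H}:=(A+B\Theta)|_{\mathcal H}\ \text{is Hurwitz}. \tag{2.6}$$

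Indeed, the silent trajectory of least $L^2$ norm depends linearly on $x(0)\in\mathcal H$, and its tails are again minimal. It therefore has the form $x(t)=e^{tA_{\mathcal H}}x(0)$ with $A_{\mathcal H}$ Hurwitz. By continuity, $(x(0),A_{\mathcal H}x(0))$ lies in $\{(x,Ax+Bu):Cx+Du=0\}$. Choosing $u$ on a basis of $\mathcal H$ gives $\Theta$.

For subspaces $\mathcal X,\mathcal Y\subset\mathbb R^n$ define

$$\mathbf F(\mathcal X,\mathcal Y)=\{Ax+Bu:\ x\in\mathcal X,\ Cx+Du\in\mathcal Y^d\}.$$

Call $\mathcal X$ *input-containing* if $\mathbf F(\mathcal X,0)\subset\mathcal X$. The smallest input-containing subspace $[\mathcal X]$ containing $\mathcal X$ is the $n$-th term of the increasing sequence $\mathcal X_0=0$, $\mathcal X_{i+1}=\mathcal X+\mathbf F(\mathcal X_i,0)$. The chain that decides Problem (P) is

$$\mathcal S_{-1}=0,\qquad\mathcal S_0=[\mathcal H],\qquad\mathcal S_{j+1}=\big[\mathcal S_j+\mathbf F(\mathcal S_0,\mathcal S_j)\big]\quad(j\ge0). \tag{2.7}$$

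The *depth* $r$ is the first $j\ge0$ with $\mathcal S_j=\mathbb R^n$, and $r=\infty$ if there is none. The chain increases strictly until it becomes constant, and it is identically zero if $\mathcal S_0=0$. So $r\le n-1$ or $r=\infty$, and always $\mathcal S_{n-1}=\mathcal S_n$. Let $\pi_j$ be the orthogonal projection onto $\mathcal S_j^\perp$.

By the construction of $[\mathcal H]$, for each $x_1\in\mathcal S_0$ there are $x_i\in\mathcal S_0$, $z_i\in\mathcal H$ and $u_i$ such that

$$x_i=z_i+Ax_{i+1}+Bu_{i+1},\qquad Cx_{i+1}+Du_{i+1}=0\qquad(1\le i\le n),\qquad x_{n+1}=0. \tag{2.8}$$

For the lower bound we exclude invariant zeros of $(A,B,C,D)$ on the imaginary axis, in the following form.

**(A3)** If $\omega\in\mathbb R$ and complex vectors $x,u$ satisfy $Ax+Bu=\mathrm i\omega x$ and $Cx+Du=0$, then $x\in\mathcal H+\mathrm i\mathcal H$.

**Lemma 2.1.** *Under (A3) there is $\gamma_0>0$ such that every trajectory satisfies, for all $j\ge0$ and $h>0$,*

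$$|\pi_jx(0)|^2\le Ke^{-\gamma_0h}|\pi_jx(h)|^2+K\int_0^he^{-\gamma_0t}|y|^2dt. \tag{2.9}$$

*If $h\le1$, then also*

$$|\pi_jx(0)|^2\le K|\pi_jx(h)|^2+K\Big(\int_0^h|\pi_{j-1}y|\,dt\Big)^2+K\int_0^h(h-t)|y|^2dt. \tag{2.10}$$

*Proof.* Both $\mathbf F(\mathcal S_j,0)$ and $\mathbf F(\mathcal S_0,\mathcal S_{j-1})$ lie in $\mathcal S_j$. Comparing kernels, we find linear maps such that, for all $x,u$ and $y=Cx+Du$,

$$\pi_j(Ax+Bu)=A_j\pi_jx+E_jy=A_j'\pi_0x+E_j'\pi_{j-1}y. \tag{2.11}$$

Here $A_j$ acts on $\mathcal S_j^\perp$. Along a trajectory, $\eta_j=\pi_jx$ solves $\dot\eta_j=A_j\eta_j+E_jy$.

*Step 1: the unobservable part.* Write the subspace of all pairs $(\pi_0x,Cx+Du)$ as $\{(\eta,y):O\eta=O'y\}$, with linear maps $O,O'$. Let $\mathcal N=\bigcap_{i\ge0}\ker(OA_0^i)\subset\mathcal S_0^\perp$. Along a trajectory,

$$Oe^{A_0t}\eta_0(0)=O'y(t)-O\int_0^te^{A_0(t-s)}E_0y(s)\,ds.$$

The seminorm $\eta\mapsto\int_0^1|Oe^{A_0t}\eta|dt$ has kernel $\mathcal N$. Therefore

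$$\operatorname{dist}(\eta_0(0),\mathcal N)\le K\int_0^1|y|\,dt. \tag{2.12}$$

*Step 2: every eigenvalue $s$ of $A_0|_{\mathcal N}$ has positive real part.* In this step all spaces are complexified. An eigenvector lies in $\ker O$, so it yields $x\notin\mathcal S_0$ and $u$ with

$$Cx+Du=0,\qquad x_1:=(A-s)x+Bu\in\mathcal S_0.$$

Take (2.8) for this $x_1$, and subtract $\sum_{i=2}^{n+1}s^{i-2}(x_i,u_i)$ from $(x,u)$. The sum telescopes, and the new pair satisfies

$$x\notin\mathcal S_0,\qquad Cx+Du=0,\qquad z:=(A-s)x+Bu\in\mathcal H.$$

If $\operatorname{Re}s<0$, solve $\dot\zeta=A_{\mathcal H}\zeta+e^{st}z$ with $\zeta(0)=0$. Then $(e^{st}x+\zeta,\ e^{st}u+\Theta\zeta)$ is a square-integrable silent trajectory, so $x\in\mathcal H$.

If $\operatorname{Re}s=0$, put $\zeta=(s-A_{\mathcal H})^{-1}z$. Then (A3) applies to $(x+\zeta,u+\Theta\zeta)$, and again $x\in\mathcal H$. Both cases contradict $\mathcal H\subset\mathcal S_0$.

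*Step 3: proof of (2.9).* For $h\le1$ the equation of $\eta_j$ suffices. Let $h\ge1$.

Each $\eta\in\mathcal N$ equals $\pi_0x$ for a pair $(x,u)$ with $y=0$. So (2.11) gives $\pi_jA_0\eta=A_j\pi_j\eta$. By Step 2, $\pi_j\mathcal N$ lies in the spectral subspace of $A_j$ for the open right half-plane.

Let $\Pi$ be the spectral projection onto that subspace. By (2.12), $|(I-\Pi)\eta_j(0)|\le K\int_0^1|y|dt$. Also

$$\Pi\eta_j(0)=e^{-A_jh}\Pi\eta_j(h)-\int_0^he^{-A_jt}\Pi E_jy\,dt,\qquad|e^{-A_jt}\Pi|\le Ke^{-\gamma_0t}.$$

The Cauchy–Schwarz inequality gives (2.9). The constants are uniform in $j$, since the chain has finitely many distinct members.

*Step 4: proof of (2.10).* Put $\Gamma=A_j'-A_j\pi_j$. By (2.11),

$$\dot\eta_j=A_j\eta_j+\Gamma\eta_0+E_j'\pi_{j-1}y,\qquad|\Gamma\eta_0|\le K|y|.$$

So it suffices to estimate $\int_0^h|\Gamma\eta_0|dt$. The function $\psi(t)=\Gamma e^{A_0t}\eta_0(0)$ satisfies

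$$|\Gamma\eta_0(t)-\psi(t)|\le K\int_0^t|y|\,ds,\qquad\int_0^h|\psi|\,dt\le K\int_0^{h/2}|\psi|\,dt.$$

To see the second bound, note that $s\mapsto\psi(hs)$ solves a monic linear ODE of fixed order, with coefficients continuous in $h\in[0,1]$. No nonzero solution vanishes on $[0,\frac12]$. The bound follows by compactness in $h$ and in the normalized initial data. Consequently

$$\int_0^h|\Gamma\eta_0|\,dt\le K\int_0^{h/2}|y|\,dt+K\int_0^h(h-t)|y|\,dt\le K\Big(\int_0^h(h-t)|y|^2dt\Big)^{1/2},$$

where we used $\int_0^{h/2}dt/(h-t)=\log2$. ∎

Now let $\lambda\ge0$ and $\gamma=\min(\lambda,\gamma_0)$. On a blind interval of length $h$, let $I$ be the final subinterval of length $\min(h,1)$. Apply (2.10) to $\bar x$ on $I$, and (2.9) before $I$. Before $I$ we have $e^{\gamma h-\gamma_0t}\le w(h-t)$. On $I$, for $0<\varepsilon\le1$,

$$\Big(\int_I|\pi_{j-1}\bar y|\,dt\Big)^2\le\log\frac e\varepsilon\int_I(\varepsilon+h-t)|\pi_{j-1}\bar y|^2dt.$$

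Combine these estimates with (2.5). If $\pi_j\ne0$, then for any orthogonal projection $\pi\ne0$,

$$e^{\gamma h}\,\mathbb E|\pi_jx(t_k)|^2\le K\,\mathbb E|\pi_jx(t_{k+1})|^2+K\log\frac e\varepsilon\,\Big(\mathbb E|\pi x(t_{k+1})|^2+\varepsilon\,\mathbb E|\pi_{j-1}x(t_{k+1})|^2\Big). \tag{2.13}$$

This inequality limits what one review can gain. From now on,

$$L=T\quad\text{if }\lambda>0,\qquad L=\log T\quad\text{if }\lambda=0.$$

**Theorem 2.4.** *Let (A1)–(A3) hold and $\lambda\ge0$. There is $c_*>0$ such that, for every $x_0\notin\mathcal H$, we have $V_N(T,x_0)\to\infty$ as $T\to\infty$ with $N\le c_*g_r(L)$.*

*Proof.* Suppose that along a sequence $T\to\infty$ there are admissible pairs with $N\le g_r(L)$ reviews and bounded $\mathcal J$. Let $M$ bound both $\mathcal J$ and $\sup_t\mathbb E|x(t)|^2$. By Theorem 2.2, it suffices to prove $N\ge c\,g_r(L)$ along a subsequence, with $c$ depending only on the coefficients. Primed constants may also depend on $M$, $x_0$ and the sequence.

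*Step 1: two projections.* If $r\ge1$, let $\pi'=\pi_0$. Let $\pi=\pi_{r-1}$ if $1\le r<\infty$, and $\pi=\pi_n$ if $r=\infty$.

If $r=0$, then $\operatorname{im}C\not\subset\operatorname{im}D$. Otherwise $C=-D\Theta_0$ for some $\Theta_0$, and $\mathcal H$ is the stabilizable subspace of $(A+B\Theta_0,B|_{\ker D})$. That subspace is invariant under $A+B\Theta_0$ and contains $B\ker D$, so it is input-containing. This would give $\mathcal H=\mathcal S_0=\mathbb R^n$, contrary to $x_0\notin\mathcal H$.

So for $r=0$ there is a unit vector $p=C^\top z$ with $D^\top z=0$. It satisfies $|\langle p,x\rangle|\le K|Cx+Du|$ for all $x,u$. In this case let $\pi=\pi'=pp^\top$.

*Step 2: an early date at which the state is not small.* The pairs $(\mathbb Ex,\mathbb Eu)$, extended by zero, are bounded in $L^2(0,\infty)$. A subsequence converges weakly to a square-integrable trajectory from $x_0$. This trajectory is not silent, since $x_0\notin\mathcal H$. Hence there is a fixed $H$ such that, eventually,

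$$\int_0^H|\mathbb Ey|\,dt\ge c'.$$

Add $H$ to the review dates, and let $s(t)$ be the time from $t$ to the next date. The set $\{t\le H:s(t)\le\varepsilon\}$ has measure at most $(N+1)\varepsilon$. It contributes at most $(KM(N+1)\varepsilon)^{1/2}$ to the integral above. Since $N\le L$, taking $\varepsilon$ to be a small multiple of $1/L$ gives

$$\int_0^H\min(s(t),1)\,|\mathbb Ey|^2dt\ge c'/L.$$

By (2.5) and Jensen's inequality, some date $\tau\le H$ satisfies

$$\mathbb E|\pi x(\tau)|^2\ge c'L^{-2}. \tag{2.14}$$

*Step 3: a late date.* We claim that some endpoint $\tau'\ge H$ of a blind interval satisfies

$$e^{-\gamma(\tau'-\tau)}\,\mathbb E|\pi'x(\tau')|^2\le K'e^{-cL}. \tag{2.15}$$

If $\lambda>0$, take $\tau'=T$.

If $\lambda=0$, then $N\le\log T$. So some blind interval after $H$ has length $h\ge\sqrt T$. Let $\tau'$ be its left end. Integrating (2.4) over its second half gives $\mathbb E\int_0^{h/2}|\bar y|^2dt\le KM/h$.

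For $r\ge1$, (2.9) on $[0,h/2]$ now gives $\mathbb E|\pi'x(\tau')|^2\le KM/h$. For $r=0$, the function $f=\langle p,\bar x\rangle$ satisfies $|f|\le K|\bar y|$ and $\mathbb E\int\dot f^2dt\le KM$. Hence

$$\mathbb Ef(0)^2\le\mathbb E\int_0^1(f^2+2|f\dot f|)\,dt\le KM/\sqrt h.$$

In both cases (2.15) follows. There are at most $N+2$ blind intervals between $\tau$ and $\tau'$.

*Step 4: the case $r=\infty$.* Here $\pi_n=\pi_{n-1}=\pi$. Iterate (2.13) with $j=n$ and $\varepsilon=1$. By (2.14) and (2.15),

$$c'L^{-2}\le K'K^{N+2}e^{-cL}.$$

Thus $N\ge cL$ for large $T$.

*Step 5: the case $1\le r<\infty$.* Define

$$\delta_{-1}=e^{-L},\qquad\delta_j=\frac1{\log(e/\delta_{j-1})}\quad(0\le j\le r-2),\qquad\delta_{r-1}=1,\qquad\Lambda=\log\frac e{\delta_{r-2}}.$$

Then $\log\Lambda\sim\log^{[r]}L$, and $\delta_j\log(e/\delta_{j-1})\le\Lambda$ for $0\le j\le r-1$. Put

$$\Phi(t)=\sum_{j=0}^{r-1}\delta_j\,\mathbb E|\pi_jx(t)|^2,\qquad\text{so that}\qquad\mathbb E|\pi x|^2\le\Phi\le r\,\mathbb E|\pi'x|^2.$$

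Take $\varepsilon=\delta_{j-1}$ in (2.13), multiply by $\delta_j$, and sum over $j$. This gives

$$e^{\gamma(t_{k+1}-t_k)}\Phi(t_k)\le K\Lambda\big(\Phi(t_{k+1})+Me^{-L}\big).$$

Iteration from $\tau$ to $\tau'$ yields

$$c'L^{-2}\le K'(N+3)(K\Lambda)^{N+2}e^{-cL}.$$

Thus $N\ge cL/\log^{[r]}L$ for large $T$.

*Step 6: the case $r=0$.* Let $a(t)=\mathbb E\langle p,x(t)\rangle^2$ and $0<\varepsilon\le1$. On a blind interval of length $h$, the function $f=\langle p,\bar x\rangle$ satisfies

$$f(0)^2\le4\varepsilon\int_0^h\dot f^2dt+\begin{cases}2f(h)^2,&h\le2\varepsilon,\\[2pt]2\varepsilon^{-1}\int_0^\varepsilon f^2dt,&h>2\varepsilon.\end{cases}$$

In the second case $w(h-t)\ge c\,\varepsilon e^{\gamma h}$ on $[0,\varepsilon]$. In both cases, (2.5) and $|f|\le K|\bar y|$ give

$$a(t_k)\le K\varepsilon M+K\varepsilon^{-2}e^{-\gamma h}a(t_{k+1}).$$

Choose $\varepsilon^3=e^{-\gamma h}a(t_{k+1})/M$, or let $\varepsilon\downarrow0$ if this is zero. For a large constant $K_1$, the function $b=a/(K_1M)\le1$ then satisfies $b(t_k)^3\le e^{-\gamma h}b(t_{k+1})$. Iteration gives

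$$(c'L^{-2})^{3^{N+2}}\le K'e^{-cL}.$$

Thus $N\ge\frac12\log L$ for large $T$. ∎

We turn to sufficiency. A *plan* from $x$ is a control pair on an interval $[0,H]$, with initial state $x$, together with finitely many dates for which it is admissible. Its *energy* is $\mathbb E\int_0^H|u|^2dt$, and its *error* is $\mathbb E\operatorname{dist}(x(H),\mathcal H)^2$. For bounded $H$, the standard SDE estimate bounds $\sup_t\mathbb E|x(t)|^2$ by $K(|x|^2+\text{energy})$. We use three operations.

1. *Superposition.* A linear combination of plans of equal duration is a plan, with the union of their dates.
2. *Restart.* Let $X$ be $\mathcal F_t$-measurable, with values in the span of orthonormal vectors $e_i$ that have plans of equal duration. Add the date $t$, drive these plans by $W(t+\cdot)-W(t)$, and combine them with coefficients $\langle X,e_i\rangle$. By independence, the energy and error are at most $\mathbb E|X|^2$ times the corresponding sums over $i$.
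3. *Prolongation.* Review at the end of a plan. Continue the orthogonal projection of the state onto $\mathcal H$ silently by (2.6), and leave the remainder uncontrolled. Over a bounded time, this multiplies the error by at most $K$ and adds energy at most $K\mathbb E|x(H)|^2$.

**Lemma 2.2.** *For each $j\ge0$ and $x\in\mathcal S_j$ there is $q\ge1$ with the following property. For all small $\varepsilon>0$, some plan from $x$ has duration at most $q$, at most $q$ dates, error at most $\varepsilon$, and energy at most $\exp^{[j]}(\varepsilon^{-q})$.*

*Proof.* Let $\mathcal E_j$ be the set of all $x\in\mathbb R^n$ with this property. Constant factors and powers of $\varepsilon$ can be absorbed by changing $\varepsilon$ and $q$. So the three operations show that $\mathcal E_j$ is a subspace, and $\mathcal H\subset\mathcal E_j\subset\mathcal E_{j+1}$. In this proof constants may depend on the fixed vectors involved.

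We need one estimate. Let $\tau\le1$, and let $\theta\ge0$ be bounded with $\int_0^\tau\theta\,dt=1$. For $\zeta_0\in\mathbb R^n$ and $\sigma\in(\mathbb R^n)^d$, consider

$$d\zeta=(A\zeta-\theta\zeta_0)\,dt+(C\zeta-\theta\sigma)\,dW,\qquad\zeta(0)=\zeta_0. \tag{2.16}$$

Gronwall's inequality gives $\mathbb E|\zeta(t)|^2\le K(|\zeta_0|^2+|\sigma|^2\int_0^t\theta^2ds)$. With $\rho=\int_0^\tau A\zeta\,dt+\int_0^\tau C\zeta\,dW$, it follows that

$$\zeta(\tau)=\rho-\int_0^\tau\theta\sigma\,dW,\qquad\mathbb E|\rho|^2\le K\Big(\tau|\zeta_0|^2+|\sigma|^2\int_0^\tau(\tau-t)\theta^2dt\Big). \tag{2.17}$$

*Step 1: each $\mathcal E_j$ is input-containing.* Let $\zeta_0=Ax+Bu$ with $x\in\mathcal E_j$ and $Cx+Du=0$. Start from $\zeta_0-x/\tau$, and apply the constant control $-u/\tau$ on $[0,\tau]$. The state is $-x/\tau+\zeta$, where $\zeta$ solves (2.16) with $\theta=1/\tau$ and $\sigma=0$. At time $\tau$ it equals $-x/\tau+\rho$, with $\mathbb E|\rho|^2\le K\tau$.

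Take a plan from $x$ with error at most $\tau^3$. Apply $-1/\tau$ times this plan from time $\tau$, leaving $\rho$ uncontrolled. Superpose $1/\tau$ times the same plan, started at time $0$ and prolonged.

The result is a plan from $\zeta_0$ with bounded duration and boundedly many dates. Its error is at most $K\tau$, and its energy is at most $K\tau^{-2}\exp^{[j]}(\tau^{-3q})$. So $\zeta_0\in\mathcal E_j$. In particular $\mathcal S_0\subset\mathcal E_0$.

*Step 2: if $\mathcal S_j\subset\mathcal E_j$, then $\mathbf F(\mathcal S_0,\mathcal S_j)\subset\mathcal E_{j+1}$.* Let $\zeta_0=Ax_1+Bu_1$, where $x_1\in\mathcal S_0$ and $\sigma:=Cx_1+Du_1\in\mathcal S_j^d$. Fix $0\le\phi\in C_c^\infty(1,2)$ with integral one. For a large integer $k$ put

$$\tau=\frac1k,\qquad\theta(t)=\sum_{i=1}^k2^i\phi\big(2^ik(\tau-t)\big).$$

This is a smooth version of the classical logarithmic cutoff. The summands have disjoint supports inside $(0,\tau)$, and

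$$\int_0^\tau\theta\,dt=1,\qquad\int_0^\tau(\tau-t)\theta^2dt\le\frac Kk,\qquad\max_{0\le i\le n}\|\theta^{(i)}\|_\infty\le e^{Kk}.$$

Take (2.8) for $x_1$. Solve $\dot z=A_{\mathcal H}z+\sum_{i=1}^n\theta^{(i)}z_i$ with $z(0)=0$, and set

$$\tilde x=z-\sum_{i=1}^{n+1}\theta^{(i-1)}x_i,\qquad\tilde u=\Theta z-\sum_{i=1}^{n+1}\theta^{(i-1)}u_i.$$

By (2.6) and (2.8),

$$A\tilde x+B\tilde u=\dot{\tilde x}-\theta\zeta_0,\qquad C\tilde x+D\tilde u=-\theta\sigma,\qquad\tilde x(0)=0,\qquad\tilde x(\tau)\in\mathcal H.$$

So the deterministic control $\tilde u$, applied from $\zeta_0$, produces the state $\tilde x+\zeta$, with $\zeta$ as in (2.16). By (2.17), the state at time $\tau$ is $X+\rho$, where

$$X=\tilde x(\tau)-\int_0^\tau\theta\sigma\,dW\in\mathcal S_j,\qquad\mathbb E|\rho|^2\le K/k.$$

Both $\mathbb E|X|^2$ and the energy used so far are at most $e^{K_2k}$, for a constant $K_2>0$.

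Restart $X$ using plans of error at most $e^{-2K_2k}$, and leave $\rho$ uncontrolled. The total error is at most $K/k$. For large $k$, the total energy is at most

$$Ke^{K_2k}\exp^{[j]}(e^{2qK_2k})\le\exp^{[j+1]}(k^2).$$

The duration and the number of dates are bounded independently of $k$. Hence $\zeta_0\in\mathcal E_{j+1}$.

Induction along (2.7) now gives $\mathcal S_j\subset\mathcal E_j$ for every $j$. ∎

When $r=\infty$ we also need joint stabilizability.

**(A4)** For every $x_0$, some adapted pair $(u_f,u_l)$ satisfies $\mathbb E\int_0^\infty(|x|^2+|u|^2)dt<\infty$.

**Theorem 2.5.** *Let (A1), (A2) hold and $\lambda\ge0$. If $r=\infty$, assume (A4) as well. There is $K_*$ such that $V_N(T,x_0)\le K|x_0|^2$ for all $x_0$, all large $T$ and all $N\ge K_*g_r(L)$.*

*Proof.* First let $r<\infty$. Apply Lemma 2.2 to a basis of $\mathcal S_r=\mathbb R^n$, and enlarge $q$. For each small $\varepsilon$ we obtain a *round* with at most $q$ dates. It turns a random state $X$ into $Z+X'$, with $Z\in\mathcal H$ and $\mathbb E|X'|^2\le\varepsilon\,\mathbb E|X|^2$.

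Continue $Z$ silently for all later times. The cost $\mathbb E\int(|x|^2+|u|^2)dt$ of the round, including this continuation, is at most $\exp^{[r]}(\varepsilon^{-q})\,\mathbb E|X|^2$. Then apply the next round to $X'$.

Fix a large $\ell_0$, and use the accuracy $\varepsilon_k$ in round $k$, where

$$\ell_{k+1}=\ell_k+q^{-1}\log^{[r]}(\ell_k/2),\qquad\varepsilon_k=e^{\ell_k-\ell_{k+1}}.$$

Then $\ell_{k+1}\ge\ell_k+1$ and $\exp^{[r]}(\varepsilon_k^{-q})=e^{\ell_k/2}$. The remainder $X_k$ entering round $k$ satisfies $\mathbb E|X_k|^2\le e^{\ell_0-\ell_k}|x_0|^2$. So round $k$ costs at most $e^{\ell_0-\ell_k/2}|x_0|^2$. The square roots of these costs are summable. By Minkowski's inequality, all rounds together cost at most $K|x_0|^2$.

Stop at the first $k$ with $\ell_k\ge(1+\lambda)L$. Leave the last remainder to the follower's feedback $\Theta_f$, which needs no review. Up to time $T$ this costs at most

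$$K\,\mathbb E|X_k|^2\int_0^Te^{\lambda t}dt\le K|x_0|^2.$$

Restrict the resulting pair to $[0,T]$. Theorem 2.2 then bounds the equilibrium cost by $K|x_0|^2$.

It remains to count the rounds. If $r=0$, then $\ell_k$ grows geometrically, and there are at most $K\log L$ rounds. If $r\ge1$, at most $\sqrt L$ rounds have $\ell_k\le\sqrt L$, and each later round adds at least $c\log^{[r]}L$. So there are at most $Kg_r(L)$ rounds.

Now let $r=\infty$. By (A4), there is $H$ such that each basis vector can be brought to $\mathbb E|x(H)|^2\le1/(8n)$ by adapted controls. Adapted step processes are dense in $L^2_{\mathcal F}$, and each is admissible for finitely many dates. We thus obtain one fixed round with $Z=0$ and $\varepsilon=1/4$. Repeat it $O(L)$ times and finish as before. ∎

Together these results solve Problem (P).

**Theorem 2.6.** *Let (A1)–(A3) hold. Let $\lambda$ be the follower's growth rate, and let $r$ be the depth of the chain (2.7).*

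*(i) If $\lambda<0$ or $x_0\in\mathcal H$, no review is needed: $\sup_TV_0(T,x_0)<\infty$.*

*(ii) Let $\lambda\ge0$ and $x_0\notin\mathcal H$, and assume (A4) if $r=\infty$. Define $N^*(T)$ by the following table.*

| | $r=0$ | $1\le r\le n-1$ | $r=\infty$ |
|---|---|---|---|
| $\lambda>0$ | $\log T$ | $T/\log^{[r]}T$ | $T$ |
| $\lambda=0$ | $\log\log T$ | $\log T/\log^{[r+1]}T$ | $\log T$ |

*There are $c_*,K_*>0$, independent of $x_0$, such that as $T\to\infty$,*

$$N\le c_*N^*(T)\ \Longrightarrow\ V_N(T,x_0)\to\infty,\qquad N\ge K_*N^*(T)\ \Longrightarrow\ V_N(T,x_0)\le K|x_0|^2.$$

*Proof.* For (i), apply Theorem 2.2 to the pair $(\Theta_fx,0)$, or to the silent trajectory from $x_0$. Part (ii) combines Theorems 2.4 and 2.5. ∎

**Remark 2.3.** Taking $N=0$ shows that, under (A1)–(A3), the equilibrium cost in the game of [8] is bounded in $T$ if and only if $\lambda<0$ or $x_0\in\mathcal H$. By (2.3), Theorem 2.6 also holds for the cooperative problem of [3], with positive definite weights and with reviews allowed.

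**Remark 2.4.** Assumption (A4) loses nothing. If some choice of $N(T)$ keeps the cost bounded for every $x_0$, a weak limit of the controls satisfies (A4). In particular, $r<\infty$ implies (A4).

## 3 Applications to pension fund insurance problem

Return to Example 1.1. Multiplying the fund and the controls by $e^{-\beta t/2}$ puts it in the form (1.2)–(1.3), with $A=\mu-\beta/2$. Assumptions (A1) and (A2) hold, and (2.2) gives

$$\lambda=2\mu-\beta-2\overline\sigma-1+\nu^2.$$

Suppose that $\lambda>0$ and $f_0\ne0$. If $\nu=\alpha=0$, then $\mathcal H=\mathbb R$ and no review is needed.

If $\nu\ne0$, zero volatility forces $x=0$. If $\nu=0\ne\alpha$, it forces $\dot x=\frac{\lambda+1}2x$. In both cases $\mathcal H=0$ and (A3) holds. Moreover, $\mathbf F(0,0)=B\ker D$ equals $\mathbb R$ if $\alpha=0$, and equals $0$ otherwise.

So for $\alpha\ne0$ we have $r=\infty$. Two fully informed players can lower the growth rate to $\lambda-\alpha^{-2}$ and no further. Hence order $T$ reviews are needed if $\lambda\alpha^2<1$, and no number suffices otherwise.

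For $\nu\ne0=\alpha$ we have $r=0$, and the result can be sharpened.

**Theorem 3.1.** *In Example 1.1, let $\nu\ne0$, $\alpha=0$ and $\lambda>0$. Then for all $T>0$ and $N\ge0$,*

$$c\,f_0^2\exp\Big(\frac{\lambda T}{2^{N+1}}\Big)\le V_N(T,f_0)\le K\,f_0^2\exp\Big(\frac{\lambda T}{2^{N+1}}\Big).$$

*In particular, for $f_0\ne0$ the cost stays bounded if and only if $N\ge\dfrac{\log T}{\log2}-O(1)$.*

*Proof.* We may assume $f_0\ne0$. For an admissible pair, let $a_k=\mathbb Ex(t_k)^2$. By Theorem 2.2, $M=K\mathcal J$ bounds every $a_k$, and also $\mathbb E\int\dot{\bar x}^2dt$ on each blind interval. On such an interval, of length $h$, we have $|\bar y|\ge|\nu\bar x|$. So (2.4) gives

$$a_{k+1}\ge\mathbb E\bar x(h)^2+c\,\mathbb E\int_0^he^{\lambda(h-t)}\bar x^2dt.$$

If $h\le1$, use $\bar x(0)^2\le\bar x(h)^2+2\int_0^h|\bar x\dot{\bar x}|dt$. If $h>1$, use $\bar x(0)^2\le\int_0^1(\bar x^2+2|\bar x\dot{\bar x}|)dt$. In either case, for some $K_3\ge1$,

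$$a_k\le K_3\big(e^{-\lambda h}a_{k+1}M\big)^{1/2}.$$

Thus $b_k=a_k/(K_3^2M)\le1$ satisfies $b_k^2\le e^{-\lambda h}b_{k+1}$. Iteration gives $b_0^{2^{N+1}}\le e^{-\lambda T}$. With (2.3), this is the lower bound.

For the upper bound, use $N+1$ consecutive pulses. On $[t_k,t_k+\tau_k)$, for $k=0,\dots,N$, take $u_f=0$ and $u_l=-x(t_k)/\tau_k$. Now let $a_k$ be the second moment after $k$ pulses. By (2.16)–(2.17) with $\sigma=0$, there is $K_4\ge1$ such that $a_{k+1}\le K_4\tau_ka_k$ whenever $\tau_k\le1$. Pulse $k$ costs at most $Ka_k/\tau_k$.

Put $b=\exp(-\lambda T/2^{N+1})$ and $\tau_k=b^{2^k}/(2K_4)$. By induction,

$$a_k\le2^{-k}b^{2^k-1}f_0^2.$$

So pulse $k$ costs at most $K2^{-k}f_0^2/b$. Afterwards take $u_l=0$ and $u_f=\Theta_fx$, at a cost of at most $Ke^{\lambda T}a_{N+1}\le Kf_0^2/b$. Restrict to $[0,T]$, sum the costs, and apply (2.3). ∎

The intermediate orders appear once there are several funds.

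**Example 3.1** (A chain of funds). Take $n\ge2$ funds, in which the employer's contribution to fund $i+1$ disturbs fund $i$. With independent Brownian motions and $u_{l,n+1}:=0$, let

$$dx_i=(\mu x_i+u_{f,i}+u_{l,i})\,dt+\sum_{k=1}^n\big(x_k\,dW^{ik}+u_{f,k}\,d\widetilde W^{ik}\big)+u_{l,i+1}\,dW^i,\qquad1\le i\le n.$$

Let $\mu\ge0$, and take any weights satisfying (A1).

The vectors in (A2) include all $\xi_ke_i$ and $v_ke_i$, so (A2) holds. Equation (2.2) holds with $P=I$ and $\lambda=2\mu+n-1/n>0$. Zero volatility forces $x=0$, so $\mathcal H=0$ and (A3) holds.

Let $\mathcal Y_j=\operatorname{span}(e_1,\dots,e_j)$. For $0\le j<n$, the volatility lies in $\mathcal Y_j^d$ exactly when $x=u_f=0$ and $u_l\in\mathcal Y_{j+1}$. So $\mathbf F(\mathcal X,\mathcal Y_j)=\mathcal Y_{j+1}$ for every $\mathcal X$. It follows that $\mathcal S_j=\mathcal Y_{j+1}$ and $r=n-1$.

By Theorem 2.6, for every $x_0\ne0$ the required number of reviews has order $T/\log^{[n-1]}T$. Two funds need order $T/\log T$, and three funds need order $T/\log\log T$.

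**Remark 3.1.** Some nondegeneracy is necessary for the lower bounds. Delete the terms $x_k\,dW^{ik}$ in Example 3.1, so that (A2) fails. With $u_f=0$, the employer can steer $x_n$ exactly to zero, review, steer $x_{n-1}$ to zero, and so on. The upper bound on $J_l^*$ in (2.3) does not use (A2). So $n-1$ reviews then suffice for every horizon.

## 4 Conclusion

Under (A1)–(A4), we have determined how many reviews the leader needs to keep the equilibrium cost bounded over a long horizon. The follower's growth rate and the hedgeable subspace decide whether any review is needed. The depth of the chain (2.7) then gives the exact order.

We have not classified games with degenerate noise or with zeros on the imaginary axis, and we have not treated random review dates. The leading constant was obtained only in the scalar case of Theorem 3.1.
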